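\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Log}{Log}

\title{\textbf{Unit-Step BFGS Can Diverge Doubly Exponentially on Generalized Linear Models with Polynomial Link}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized linear model (GLM) with Gaussian features, a link function of degree $p\ge2$ and no signal, the population least-square loss is $\|A\theta\|^{q}$ plus a constant, where $q=2p$. Jin, Ren, Ho and Mokhtari showed that BFGS with unit step size minimizes this function at a linear rate from every starting point, provided that its initial matrix is the exact inverse Hessian. Since BFGS repairs a poor initial matrix on quadratics, one may expect an inexact initialization to cost only additional iterations. We show that it can destroy convergence, and that from distant starting points this is the typical outcome. For every $q\ge4$ and every dimension $d\ge5$, for almost every positive definite initial matrix and starting direction, and for all sufficiently large $R=\|\theta_0\|$, the iterates satisfy $\|\theta_k\|\ge R^{(q-3/2)^{k/2}}$. The same holds for the identity initialization and almost every feature covariance. The result survives lower-order terms, so it covers the population loss at every signal-to-noise ratio, as well as strongly convex regularizations. For the empirical loss, even the exact Hessian does not prevent this behavior. Let $d\ge5$ be fixed and let the signal be at least a large constant times $n^{-1/(2p)}$. We give a starting point, a multiple of the true parameter $\theta^*$, at which with high probability the Hessian is positive definite and from which the iterates grow doubly exponentially. With Gaussian features and large $n$ they exceed $\sqrt n$ times the size of $\theta^*$ within $\mathcal O(\log\log n)$ iterations. With a fixed design that matches the Gaussian moments of order $2p$ they tend to infinity.
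\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimators in supervised learning are obtained by running an iterative method on an empirical loss $\cL_n$ built from $n$ samples. A common way to analyze them is to study the method on the population loss $\cL=\E[\cL_n]$ and then transfer the conclusion to $\cL_n$. The usefulness of the resulting guarantee depends on what it requires of the initialization, and on whether the iterates stay accurate once they have become accurate.

This paper studies both issues for the generalized linear model (GLM) $Y_i=(X_i^\top\theta^*)^p+\zeta_i$ with an integer $p\ge2$. When the signal-to-noise ratio (SNR) is low, the loss is flat around $\theta^*$ and gradient descent needs a number of iterations that is polynomial in $n$ \citep{Ho}. The Polyak step size gives a logarithmic bound that depends on the condition number \citep{Ren}. Newton's method removes this dependence, but each of its steps costs $\mathcal O(d^3)$.

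Jin, Ren, Ho and Mokhtari \citep{JRHM} proposed BFGS with unit step size as a cheaper alternative. For $f(\theta)=\|A(\theta-\hat\theta)\|^q$ with $q\ge4$, which includes the population loss at $\theta^*=0$, they proved linear convergence from every $\theta_0$ at a rate that depends only on $q$. For the empirical loss in the low SNR regime, they bound the smallest error among the first $\mathcal O(\log n)$ iterates. Both results take $H_0$ to be the exact inverse Hessian. They note that their argument depends on this choice, and they suggest that the iterates may diverge after reaching the statistical radius.

There are good reasons to think that the initial matrix affects only the speed. On a strictly convex quadratic, unit-step BFGS converges from every $H_0\succ0$. On $f$, Newton's method converges globally, and so does BFGS in dimension one. Moreover, the curvature of $f$ grows with the distance to $\hat\theta$, so a step that overshoots observes a large curvature, which should shorten the following steps. This raises the question:
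\begin{quote}
\textit{Does unit-step BFGS recover from underestimated curvature on the losses of these models?}
\end{quote}

\textbf{Contributions.} We show that in dimension five and above it typically does not, once the underestimate is large.
\begin{itemize}
\item \textbf{Infinite sample, generic initial matrix:} Let $q\ge4$ and $d\ge5$. For almost every $H_0\succ0$ and almost every direction, BFGS started far enough out in that direction diverges doubly exponentially (Theorem~\ref{thm:main}). The divergence is stable under perturbation of the initialization, and it occurs for $H_0=I$ and almost every feature covariance. It depends only on the leading term of the objective, so it applies to the population loss for every $\theta^*$.
\item \textbf{Infinite sample, low dimension:} On $f$, every positive multiple of the exact inverse Hessian still gives convergence. For every $q\ge4$ and $d\ge2$, some other $H_0\succ0$ gives a diverging spiral (Theorem~\ref{thm:low}). For $q=4$ this matrix is within a factor of ten of the exact one.
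\item \textbf{Finite sample, exact initial matrix:} Let $d\ge5$ and let the signal be at least a large constant times $n^{-1/(2p)}$. From a specific multiple of $\theta^*$, the algorithm of \citep{JRHM} itself undergoes doubly exponential growth with high probability (Theorem~\ref{thm:sample}). For Gaussian features and large $n$ we follow the growth up to $\sqrt n$ times the size of $\theta^*$. For moment-matched fixed designs it continues forever.
\end{itemize}

\noindent\textbf{Outline.} Section~\ref{sec:bfgs} recalls BFGS and earlier results on its convergence and failure. Section~\ref{sec:glm} describes the model. Sections~\ref{sec:pop} and~\ref{sec:sample} treat the population and empirical losses. The proofs are in the appendix.

\section{BFGS algorithm}\label{sec:bfgs}

Given a differentiable $f:\R^d\to\R$, a point $\theta_0$ and a symmetric matrix $H_0\succ0$, BFGS with unit step size computes
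\begin{equation}\label{eq:step}
\theta_{k+1}=\theta_k-H_k\nabla f(\theta_k),\qquad s_k=\theta_{k+1}-\theta_k,\qquad u_k=\nabla f(\theta_{k+1})-\nabla f(\theta_k),
\end{equation}
\begin{equation}\label{eq:update}
H_{k+1}=\Big(I-\frac{s_ku_k^\top}{s_k^\top u_k}\Big)H_k\Big(I-\frac{u_ks_k^\top}{s_k^\top u_k}\Big)+\frac{s_ks_k^\top}{s_k^\top u_k}.
\end{equation}
The new matrix satisfies the secant condition $H_{k+1}u_k=s_k$, and it is positive definite if $s_k^\top u_k>0$. The method is invariant under affine changes of variables and positive rescalings of $f$, when $H_0$ is transformed like an inverse Hessian.

With a Wolfe line search, BFGS converges on twice continuously differentiable convex functions with bounded level sets \citep{Powell76}. Explicit damped step sizes also give global guarantees under strong convexity and smoothness assumptions \citep{GG,YGL}. For unit steps, the general theory is local and assumes a nonsingular Hessian \citep{DM,RN}. On strictly convex quadratics the classical argument needs no locality, and Powell \citep{Powell86} studied in two variables how the method recovers from a bad initial matrix.

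The well-known counterexamples for BFGS concern line searches on specially constructed nonconvex functions \citep{Dai02,Masc04,Dai13,Masc14}. Diao \citep{Diao} recently obtained such examples for all Wolfe constants, and Xie \citep{Xie} gave failures on nonsmooth convex functions. It is also familiar that unit steps can fail when the curvature decays at infinity, as Newton's method does on $\sqrt{1+x^2}$. Our objective is prescribed by the statistical model, and in the basic case it is a convex polynomial on which Newton's method converges globally. We know of no earlier proof that unit-step BFGS diverges on such a function from an open set of initializations.

Two of our tools are borrowed. The spiral in Theorem~\ref{thm:low} uses the device of a self-similar orbit, as in the counterexamples above and in the analysis of the Euclidean norm by Lewis and Overton \citep{LO}. We follow eigenvectors through the secular equation for rank-one updates \citep{Golub}.

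\section{Generalized linear model with polynomial link function}\label{sec:glm}

We use the model of \citep{JRHM},
\begin{equation}\label{eq:model}
Y_i=(X_i^\top\theta^*)^p+\zeta_i,\qquad \cL_n(\theta)=\frac1n\sum_{i=1}^n\big(Y_i-(X_i^\top\theta)^p\big)^2 .
\end{equation}
Here $p\ge2$ is an integer, and the $\zeta_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of the features. Fix $\Sigma\succ0$ and write $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$. For fixed $d$, $\Sigma$ and $\sigma$, the low SNR regime is $\|\theta^*\|=\mathcal O(n^{-1/(2p)})$. In the high SNR regime $\|\theta^*\|$ is at least a constant, and the middle regime lies between them. We consider two designs.

\textbf{Gaussian design.} The $X_i$ are i.i.d.\ $\mathcal N(0,\Sigma)$, as in \citep{JRHM}. The population loss is
\begin{equation}\label{eq:pop}
\cL(\theta)=(2p-1)!!\,\|\theta\|_\Sigma^{2p}-2\,\E\big[(X^\top\theta^*)^p(X^\top\theta)^p\big]+\text{const}.
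\end{equation}
Its leading term does not depend on $\theta^*$.

\textbf{Moment-matched design.} The $X_i$ are deterministic and
\begin{equation}\label{eq:matched}
\frac1n\sum_{i=1}^n(X_i^\top\theta)^{2p}=(2p-1)!!\,\|\theta\|_\Sigma^{2p}\qquad\text{for all }\theta\in\R^d .
\end{equation}
Their moments of order $2p$ then equal the Gaussian ones, and the population loss is again \eqref{eq:pop}. This is a rotatability condition in the spirit of \citep{BH}. Such designs exist for all large $n$. Indeed, the right side of \eqref{eq:matched} is an average of $2p$-th powers of linear forms over an ellipsoid. By Carath\'eodory's theorem it is a finite sum of such powers, and the terms can be split and rescaled.

\section{Divergence analysis: Population loss}\label{sec:pop}

We state the main result for a class of objectives that contains \eqref{eq:pop}.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ is differentiable. There are a real number $q\ge4$, a matrix $A$ with $A^\top A\succ0$ and a constant $C$ such that, with $f_0(\theta)=\|A\theta\|^q$,
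\[
\|\nabla f(\theta)-\nabla f_0(\theta)\|\le C\,(1+\|\theta\|^{q-2})\qquad\text{for all }\theta\in\R^d .
\]
\end{assumption}

The assumption holds for the function $\|A(\theta-\hat\theta)\|^q$ studied in \citep{JRHM}. It also holds for every polynomial with leading form $f_0$. Examples are the population loss with any $\theta^*$ and the strongly convex function $\|A\theta\|^4+\|\theta\|^2$. The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:f} holds and $d\ge5$. There is an open set $\mathcal G$ of pairs $(H,\omega)$, with $H\succ0$ and $\|\omega\|=1$, which depends only on $q$ and $A^\top A$ and has the following properties.
\begin{enumerate}
\item[(a)] For every $\omega$, we have $(H,\omega)\in\mathcal G$ for Lebesgue-almost every $H\succ0$. Also, $(I,\omega)\in\mathcal G$ for almost every pair $(A^\top A,\omega)$.
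\item[(b)] For every compact $\mathcal K\subset\mathcal G$ there is $R_0>1$ such that the following holds for all $(H_0,\omega)\in\mathcal K$ and $R\ge R_0$. The method \eqref{eq:step}--\eqref{eq:update} started at $\theta_0=R\omega$ has $s_k^\top u_k>0$ for all $k$, and
\begin{equation}\label{eq:main}
R^{(q-3/2)^{\lceil k/2\rceil}}\le\|\theta_k\|\le R^{2(q-1)^{\lceil k/2\rceil}},\qquad\forall k\ge1 .
\end{equation}
\end{enumerate}
\end{theorem}

The method never breaks down in Theorem~\ref{thm:main}: every $H_k$ is positive definite and every step is taken along a descent direction.

The mechanism is as follows. The iterations come in pairs, which we call cycles. The first step of a cycle overshoots along the direction whose curvature is most underestimated, and the update corrects the curvature in that direction. The second step undoes the overshoot but overshoots along another direction. The true curvature then grows in all directions, while only one has been corrected. When the method returns to a direction $d$ cycles later, its stored curvature is obsolete.

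This process continues only if the iterate keeps a large enough component along the next direction. The components that must be followed can be doubly exponentially small relative to $\|\theta_k\|$, and the main work is to determine each of them up to a constant factor. Their logarithms obey a linear recurrence with bounded errors, which we show sustains growth for $d\ge5$.

\begin{remark}\label{rem:scale}
For $f(\theta)=\|A(\theta-\hat\theta)\|^q$, multiplying $H_0$ by $t$ is equivalent, up to a rescaling of the run, to multiplying $\theta_0-\hat\theta$ by $t^{1/(q-2)}$. Hence, if $d\ge5$, then for every $\theta_0\ne\hat\theta$ and almost every $H\succ0$, the choice $H_0=tH$ diverges for all large $t$. The starting point may be arbitrarily close to the solution.
\end{remark}

The next result, proved in Appendix~\ref{app:low}, shows that the exact inverse Hessian belongs to the exceptional null set in Remark~\ref{rem:scale}. It also shows that dimension one is the only dimension in which every initial matrix works.

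\begin{theorem}\label{thm:low}
Let $f(\theta)=\|A(\theta-\hat\theta)\|^q$ with $q\ge4$ and $A^\top A\succ0$, and let $\theta_0\ne\hat\theta$.
\begin{enumerate}
\item[(a)] If $H_0=t\,\nabla^2f(\theta_0)^{-1}$ with any $t>0$, the iterates reach $\hat\theta$ or converge to it linearly.
\item[(b)] If $d\ge2$, there are $H_0\succ0$ and a number $\alpha>1$ depending only on $q$ such that
\[
\|A(\theta_k-\hat\theta)\|=\alpha^k\|A(\theta_0-\hat\theta)\|,\qquad\forall k\ge0.
\]
For $q=4$ one can take $\nabla^2f(\theta_0)^{-1}\preceq H_0\preceq10\,\nabla^2f(\theta_0)^{-1}$.
\end{enumerate}
\end{theorem}

Part (a) is a small extension of the observation in \citep{JRHM} that exact initialization confines the iterates to a line.

\subsection{Comparison with Newton's method}

Let $f$ be a polynomial with leading form $f_0$. Its gradient and Hessian differ from those of $f_0$ by $\mathcal O(\|\theta\|^{q-2})$ and $\mathcal O(\|\theta\|^{q-3})$. A Newton step therefore maps a distant point $\theta$ to $\frac{q-2}{q-1}\theta+\mathcal O(1)$, so the Newton iterates cannot tend to infinity. The divergence in Theorem~\ref{thm:main} comes from the reuse of old curvature information, and is not inherited from Newton's method.

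\section{Divergence analysis: Finite sample setting}\label{sec:sample}

We now keep the exact initialization $H_0=\nabla^2\cL_n(\theta_0)^{-1}$. Theorem~4 of \citep{JRHM} assumes the low SNR regime and a positive definite initial Hessian, and bounds the best of the first $\mathcal O(\log n)$ errors by $\mathcal O(n^{-1/(2p+2)})$ for fixed $d$. An exact Hessian can still be much smaller than the curvature met in the next step. In fact, the Hessian of the noiseless loss is the zero matrix at one point between $0$ and $\theta^*$. Starting just beyond this point gives the following result, proved in Appendix~\ref{app:sample}.

\begin{theorem}\label{thm:sample}
Let $p\ge2$, $d\ge5$ and $\delta\in(0,1)$. There are positive constants $\kappa,\varepsilon_0,n_0$, depending only on $(p,d,\delta)$, with the following property. Suppose that $\theta^*\neq0$ and
\[
\varepsilon:=\frac{\sigma}{\sqrt n\,\|\theta^*\|_\Sigma^p}\le\varepsilon_0,\qquad
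\theta_0=t\theta^*,\qquad t=\Big(\frac{p-1}{2p-1}(1+\kappa\varepsilon)\Big)^{1/p}.
\]
Apply \eqref{eq:step}--\eqref{eq:update} to $\cL_n$ with $H_0=\nabla^2\cL_n(\theta_0)^{-1}$, and consider the bound
\begin{equation}\label{eq:sample}
\|\theta_k\|_\Sigma\ge\exp\big((2p-3/2)^{k/2}\big)\,\|\theta^*\|_\Sigma .
\end{equation}
\begin{enumerate}
\item[(a)] For the Gaussian design with $n\ge n_0$, the following holds with probability at least $1-\delta$. We have $\nabla^2\cL_n(\theta_0)\succ0$, and there is $T\le1+3\log\log n$ such that \eqref{eq:sample} holds for $1\le k\le T$ and $\|\theta_T\|_\Sigma>\sqrt n\,\|\theta^*\|_\Sigma$.
\item[(b)] For any moment-matched design, with probability at least $1-\delta$ we have $\nabla^2\cL_n(\theta_0)\succ0$ and \eqref{eq:sample} holds for all $k\ge1$.
\end{enumerate}
\end{theorem}

\textbf{On the minimum over the iterations.} Fix $d$, $\Sigma$ and $\sigma$, and take $\varepsilon=\varepsilon_0$. Then $\|\theta^*\|$ is of order $n^{-1/(2p)}$, which is the low SNR regime with a sufficiently large constant, and the error of $\theta_0$ is of the same order. By part (a), the error nevertheless grows to order at least $n^{(p-1)/(2p)}$. So in the model of \citep{JRHM}, iterates that have reached the statistical radius can then leave every fixed ball with high probability. By part (b), for moment-matched designs no guarantee that allows this starting point can hold for the last iterate.

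\textbf{On the middle and high SNR regimes.} Part (b) gives $\inf_{k\ge0}\|\theta_k-\theta^*\|_\Sigma=(1-t)\|\theta^*\|_\Sigma$ for small $\varepsilon$, where $1-t$ tends to a positive constant as $\varepsilon\to0$. For these designs, even the best iterate is inconsistent in the high SNR regime. A positive definite initial Hessian is therefore not enough to extend the best-iterate guarantee beyond low SNR.

\textbf{On the scope of the example.} The starting point depends on $\theta^*$, and we make no claim about typical starting points. For the Gaussian design we do not control the iterates after time $T$, because the sampling error in the leading form of $\cL_n$ then exceeds the perturbations that our argument tolerates.

\section{Conclusions}

The global convergence theorem of \citep{JRHM} does not extend to arbitrary positive definite initial matrices in any dimension above one. From dimension five on, almost every fixed initial matrix leads to doubly exponential divergence from sufficiently distant points in a given direction. On the empirical loss, the same growth can occur with the exact initial Hessian. We leave open whether divergence occurs on an open set in dimensions two to four, and whether the iterates in Theorem~\ref{thm:sample}(a) continue to infinity. Our thresholds $R_0$ and $\varepsilon_0$ come from compactness arguments, and explicit values would also be of interest.

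\newpage
\appendix
\section*{Appendix}
\section{Proofs}

Throughout, we put
\[
m=q-2\ge2,\qquad \lambda=m+\tfrac12,\qquad \vartheta=\frac{2}{5(m+1)} .
\]
A map $g:\R^d\to\R^d$, not necessarily continuous, is \emph{$\Gamma$-admissible} if
\begin{equation}\label{eq:adm}
\big\|g(x)-\|x\|^mx\big\|\le\Gamma\max\{1,\|x\|\}^m\qquad\text{for all }x .
\end{equation}
We run \eqref{eq:step}--\eqref{eq:update} with $g$ in place of $\nabla f$, call the iterates $x_k$, and write
\[
g_k=g(x_k),\quad \rho_k=\|x_k\|^m,\quad B_k=H_k^{-1},\quad E_k=g_k^\top H_kg_k,\quad \tau_k=s_k^\top u_k,\quad \Lambda_k=\|u_k\|^2/\tau_k .
\]
The standard direct form of \eqref{eq:update} consists of two rank-one changes,
\begin{equation}\label{eq:direct}
C_k=B_k-\frac{g_kg_k^\top}{E_k},\qquad B_{k+1}=C_k+\frac{u_ku_k^\top}{\tau_k}.
\end{equation}
Here $0\preceq C_k\preceq B_k$ and $\ker C_k=\R s_k$. Since $C_kH_kv=v$ for $v\perp s_k$, the pseudoinverse of $C_k$ is $C_k^\dagger=\Pi_kH_k\Pi_k$, where $\Pi_k$ is the orthogonal projector onto $s_k^\perp$. The secant condition gives
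\begin{equation}\label{eq:two}
x_{k+2}=x_k-H_{k+1}g_k .
\end{equation}

We often consider sequences of runs indexed by a suppressed parameter $\nu\to\infty$. The map $g$ may depend on $\nu$, while $q$, $d$ and $\Gamma$ are fixed. The symbols $O$, $o$, $\asymp$, $\ll$ and $\sim$ refer to this limit. In particular, $a\ll b$ means $a/b\to0$, and $a\sim b$ means $a/b\to1$.

\subsection{Auxiliary lemmas}

We first define the map that describes one cycle in the limit. A pair $(H,w)$, with $H\succeq0$ of rank $r\ge1$ and $w\in\R^d$, is \emph{cyclic} if $Hw,\dots,H^rw$ are linearly independent. For such a pair let $\bar x_1=-Hw$, let $\Pi$ be the orthogonal projector onto $\bar x_1^\perp$, and set
\[
G=\Pi H\Pi,\qquad \bar x_2=-Gw,\qquad \bar s=\bar x_2-\bar x_1,\qquad \bar u=\|\bar x_2\|^m\bar x_2-\|\bar x_1\|^m\bar x_1 .
\]
Since $\bar x_1\perp\bar x_2$, we have $\bar s^\top\bar u=\|\bar x_1\|^q+\|\bar x_2\|^q>0$. Define
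\[
V=I-\frac{\bar s\bar u^\top}{\bar s^\top\bar u},\qquad \Phi(H,w)=(VGV^\top,\bar x_2),\qquad \beta(H,w)=\frac{\|\bar x_2\|}{\|\bar x_1\|}.
\]
Positive rescalings of $H$ and $w$ leave $\beta$ unchanged and rescale the two entries of $\Phi$. If $r=1$, then $G=0$ and $\beta=0$.

\begin{lemma}\label{lem:generic}
If $(H,w)$ is cyclic of rank $r\ge2$, then $\beta>0$, the matrix $G$ has rank $r-1$, and $\Phi(H,w)$ is cyclic of rank $r-1$.

Call a cyclic pair of rank $d$ \emph{generic} if $\beta(\Phi^j(H,w))\ne1$ for $0\le j\le d-2$. Generic pairs form an open set. For every $w\ne0$, the pair $(H,w)$ is generic for almost every $H\succ0$.
\end{lemma}

\begin{proof}
Let $\mathcal J_r$ be the set of positive definite tridiagonal $r\times r$ matrices with positive entries next to the diagonal. Apply Gram--Schmidt to $Hw,\dots,H^rw$ to obtain $e_1,\dots,e_r$. In this basis of its range, $H$ is represented by some $J\in\mathcal J_r$. The matrix $G$ is represented on $e_2,\dots,e_r$ by the trailing principal submatrix $J'$ of $J$.

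Since $\Pi Hw=0$, we have $Gw=-(e_1^\top w)J_{12}e_2$. Also $e_1^\top w=\|Hw\|(J^{-1})_{11}$. Therefore
\[
\beta=J_{12}(J^{-1})_{11}>0,\qquad \bar x_2=\beta\|Hw\|e_2,\qquad Ve_2=\frac{e_2-\beta^{q-1}e_1}{1+\beta^q},\qquad Ve_i=e_i\quad(i\ge3).
\]
In the orthonormal basis $Ve_2/\|Ve_2\|,e_3,\dots,e_r$ of its range, $VGV^\top$ is thus represented by $DJ'D\in\mathcal J_{r-1}$, where $D=\mathrm{diag}(\|Ve_2\|,1,\dots,1)$. The projection of $\bar x_2$ onto this range is a positive multiple of the first basis vector. Hence $\Phi(H,w)$ is cyclic.

These formulas show that all the ratios $\beta(\Phi^j(H,w))$ are real-analytic functions of $J$ on the convex set $\mathcal J_r$. We claim that for some $J$ they are all less than one. This is clear for $r=1$. Given a pair of rank $r-1$ with this property, the Lanczos process represents it on its range by some $J'\in\mathcal J_{r-1}$ and a positive multiple of the first basis vector. Border $J'$ with $J_{11}=1$ and a small $J_{12}>0$. As $J_{12}\to0$, we have $\beta\to0$ and $D\to I$, so the later ratios converge to those of the given pair. This proves the claim.

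For $r=d$, the non-cyclic pairs lie in a proper algebraic set. On the cyclic pairs, the map $(H,w)\mapsto(J,\|Hw\|,[e_1,\dots,e_d])$ is a diffeomorphism onto the product of $\mathcal J_d$, $(0,\infty)$ and the orthogonal group. By analyticity and the claim, generic pairs form an open set of full measure. This set is invariant under simultaneous orthogonal changes of basis and under positive rescalings of $w$. So every section with fixed $w\ne0$ has full measure.
\end{proof}

\begin{lemma}\label{lem:rankone}
Consider a sequence of matrices $M\succeq0$ with eigenvalues $\xi_i$, vectors $v$ with coordinates $v_i$ in an orthonormal eigenbasis of $M$, and real numbers $a\ne0$. Let $\mu=\xi_j>0$, and suppose that each other eigenvalue is either $\ll\mu$ or $\gg\mu$. Put
\[
F(z)=a+\sum_{i\ne j}\frac{v_i^2}{\xi_i-z}.
\]
If $0<v_j^2\ll\mu|F(\mu)|$ and $\mu F'(\mu)=O(|F(\mu)|)$, then $M+vv^\top/a$ has an eigenvalue $z\sim\mu$ with a unit eigenvector $\phi$ such that $|\phi^\top v|\sim|av_j/F(\mu)|$.
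\end{lemma}

\begin{proof}
On $[\mu/2,2\mu]$ we have $F'(z)=O(F'(\mu))$. Hence $F(z)\sim F(\mu)$ whenever $z\sim\mu$. By the intermediate value theorem, the equation $(z-\mu)F(z)=v_j^2$ has a solution $z\sim\mu$ strictly between $\mu$ and $\mu+2v_j^2/F(\mu)$. The vector $y=(M-zI)^{-1}v$ satisfies $v^\top y=-a$, so it is an eigenvector of $M+vv^\top/a$ with eigenvalue $z$. Finally, $\|y\|^2=F(z)^2/v_j^2+F'(z)\sim F(\mu)^2/v_j^2$.
\end{proof}

\subsection{Analysis of one cycle}

For a state $(x_0,H_0)$, let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $B_0$, with orthonormal eigenvectors $\phi_j$, and put
\[
c_j=|\phi_j^\top x_0|,\qquad c_j^*=c_j\,|1-\rho_0/\mu_j|,\qquad L=\|g_0\|/\mu_1 .
\]
A prime denotes the same quantity for the state $(x_2,H_2)$. A sequence of states is \emph{regular of rank $r$} if
\begin{enumerate}
\item[(R1)] $(\mu_1H_0,\,g_0/\|g_0\|)$ converges to a cyclic pair $(H,w)$ of rank $r$ with $\beta=\beta(H,w)\ne1$;
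\item[(R2)] $L\gg1+\|x_0\|$ and $L^m\gg\mu_d$;
\item[(R3)] for each $j>r$, we have $\mu_j\gg\mu_{j-1}$, $c_j\to\infty$ and $\liminf|1-\rho_0/\mu_j|>0$.
\end{enumerate}

\begin{lemma}\label{lem:cycle}
Consider a regular sequence of rank $r$, and let $\chi=(1+\beta^q)/(1+\beta^{2q-2})$. Then $\tau_0,\tau_1>0$ for large $\nu$, and the following hold.
\begin{enumerate}
\item[(a)] $x_1/L\to\bar x_1$, $x_2/L\to\bar x_2$ and $\mu_1H_2\to VGV^\top$.
\item[(b)] $\mu_j'\asymp\mu_1$ for $j<r$. For $j>r$, $\mu'_{j-1}\sim\mu_j$ and $c'_{j-1}\sim\chi c_j^*$.
\item[(c)] $\mu_d'\sim\rho_1/\chi$ and $c_d'=|u_1^\top x_2|/\|u_1\|+O(\mu_d\|x_2\|/\rho_1)$.
\item[(d)] If $r\ge2$ and $\beta(\Phi(H,w))\ne1$, then $c_d'\asymp L$ and $(x_2,H_2)$ is regular of rank $r-1$. Its limit pair is $\Phi(H,w)$ up to positive rescalings.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).} By (R1) and (R2), both $s_0/L$ and $x_1/L$ tend to $\bar x_1\ne0$. Since $\|g_0\|=\mu_1L\ll L^{m+1}$, \eqref{eq:adm} gives $u_0/L^{m+1}\to\|\bar x_1\|^m\bar x_1$. Thus $\tau_0\sim\|x_1\|^q$. As $\mu_1\|s_0\|^2/\tau_0\to0$, the update \eqref{eq:update} gives $\mu_1H_1\to G$, and \eqref{eq:two} gives $x_2/L\to\bar x_2$. It follows that $s_1/L\to\bar s$, $u_1/L^{m+1}\to\bar u$, $\tau_1/L^q\to\bar s^\top\bar u>0$ and $\mu_1H_2\to VGV^\top$. These limits also give
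\begin{equation}\label{eq:limits}
\Lambda_0\sim\rho_1\gg\rho_0,\qquad \Lambda_1\sim\rho_1/\chi,\qquad E_1=-g_1^\top s_1\sim\rho_1\|x_1\|^2,\qquad \rho_2/\rho_1\to\beta^m\ne1 .
\end{equation}

\emph{Parts (b) and (c).} We follow the spectrum along $B_0\to C_0\to B_1\to C_1\to B_2$, starting with two observations.

First, each of $\mu_1C_0^\dagger$, $\mu_1H_1$, $\mu_1C_1^\dagger$ and $\mu_1H_2$ converges to a matrix of rank $r-1$. For $C_1^\dagger$ this holds because $\bar s$ is not in the range of $G$. So each of $C_0,B_1,C_1,B_2$ has exactly $r-1$ eigenvalues of order $\mu_1$.

Second, if $\|C_k\|=O(\mu_d)$ for $k\in\{0,1\}$, then \eqref{eq:direct} and (R2) show that the largest eigenvalue of $B_{k+1}$ is $\sim\Lambda_k$, with unit eigenvector
\begin{equation}\label{eq:top}
u_k/\|u_k\|+O(\mu_d/\rho_1).
\end{equation}

Each step below is carried out for all $j>r$ and produces an eigenvalue $\sim\mu_j$. Together with the $r-1$ eigenvalues of order $\mu_1$, and either the zero eigenvalue of $C_k$ or the largest eigenvalue of $B_{k+1}$, these make up the whole spectrum. This gives the separation required by Lemma~\ref{lem:rankone} in the next step, and it gives $\|C_k\|=O(\mu_d)$. If $r=d$, the steps are vacuous. If $r<d$, then $\|x_0\|\to\infty$ and $L\sim\rho_0\|x_0\|/\mu_1$, so that for $j>r$
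\begin{equation}\label{eq:light}
1\ll c_j^*\ll L,\qquad |\mu_j-\rho_0|\asymp\max\{\mu_j,\rho_0\}.
\end{equation}
We use repeatedly that $g_k=\rho_k(x_k+O(1))$ when $\|x_k\|\ge1$. In each step, $\mu\sim\mu_j$ is the eigenvalue being followed, $v_j$ is the corresponding coordinate of $v$, and $(z,\phi)$ is the eigenpair supplied by Lemma~\ref{lem:rankone}.

\emph{Step 1: $M=B_0$, $v=g_0$, $a=-E_0$.} By (R1), $E_0\asymp\|g_0\|^2/\mu_1$. The quantities $F(\mu)+E_0$, $\mu F'(\mu)$ and $v_j^2/\mu$ are all $O(\|g_0\|^2/\mu_j)=o(E_0)$. Hence $|\phi^\top g_0|\sim|v_j|\sim\rho_0c_j$. Since $\phi\perp s_0$, we get $|\phi^\top x_1|=|\phi^\top x_0|\sim c_j$, and so $|\phi^\top u_0|\sim\rho_1c_j$.

\emph{Step 2: $M=C_0$, $v=u_0$, $a=\tau_0$.} The vector $u_0$ is asymptotically parallel to $s_0\in\ker C_0$, and $\tau_0=\|u_0\|^2/\Lambda_0\ll\|u_0\|^2/\mu$. Thus $F(\mu)\sim-\|u_0\|^2/\mu$, $\mu F'(\mu)\sim|F(\mu)|$ and $|v_j|\ll\|u_0\|$. The lemma and $B_1s_0=u_0$ give
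\[
|\phi^\top s_0|=|\phi^\top u_0|/z\sim|v_j|/\Lambda_0\sim c_j .
\]
Now $(\rho_0/\rho_1)g_1-g_0=\rho_0(s_0+O(1))$. Subtracting this from $g_1-g_0=B_1s_0$ yields
\[
(1-\rho_0/\rho_1)\,\phi^\top g_1=(z-\rho_0)\,\phi^\top s_0+O(\rho_0).
\]
By \eqref{eq:light} and $c_j\to\infty$, we obtain $|\phi^\top g_1|\sim\mu_jc_j^*$, that is, $|\phi^\top s_1|\sim c_j^*$.

\emph{Step 3: $M=B_1$, $v=g_1$, $a=-E_1$.} Let $t_i$ be the coordinates of $s_1$ in the eigenbasis of $B_1$. Then $v_i=-\xi_it_i$ and $E_1=\sum_i\xi_it_i^2$, so
\[
\frac{F(\mu)}{\mu}=-t_j^2+\sum_{i\ne j}\frac{\xi_it_i^2}{\xi_i-\mu},\qquad F'(\mu)=\sum_{i\ne j}\frac{\xi_i^2t_i^2}{(\xi_i-\mu)^2}=O(L^2).
\]
In the first expression, the eigenvalues of order $\mu_1$ contribute $O(L^2\mu_1/\mu)=o(L^2)$. Those found in Step 2 contribute $o(L^2)$, by \eqref{eq:light}. By \eqref{eq:top} and $\bar x_1\perp\bar x_2$, the largest one contributes $(1+o(1))\|x_1\|^2$. Hence $F(\mu)\sim\mu\|x_1\|^2$, and $v_j^2=\mu^2t_j^2\ll\mu F(\mu)$. The lemma and \eqref{eq:limits} give $|\phi^\top g_1|\sim\rho_1c_j^*$.

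Since $\phi\perp s_1$, we get $|\phi^\top x_2|=|\phi^\top x_1|\sim c_j^*$. In particular $\|x_2\|\to\infty$, and therefore
\begin{equation}\label{eq:u1}
u_1=(\rho_2-\rho_1)x_2+\rho_1s_1+O(\rho_1).
\end{equation}
As $|\rho_2-\rho_1|\asymp\rho_1$, this gives $|\phi^\top u_1|\sim|\rho_2-\rho_1|\,c_j^*$.

\emph{Step 4: $M=C_1$, $v=u_1$, $a=\tau_1$.} The coordinates of $u_1$ along the eigenvectors found in Step 3 are $o(\|u_1\|)$, and all other eigenvalues of $C_1$ are $O(\mu_1)$. As in Step 2, $F(\mu)\sim-\|u_1\|^2/\mu$ and the lemma applies. It gives $|\phi^\top s_1|\sim|\rho_2-\rho_1|\,c_j^*/\Lambda_1\to\infty$. By \eqref{eq:u1} and $B_2s_1=u_1$,
\[
(\rho_2-\rho_1)\,\phi^\top x_2=(z-\rho_1)\,\phi^\top s_1+O(\rho_1).
\]
Since $z\ll\rho_1$, we conclude that $|\phi^\top x_2|\sim c_j^*\rho_1/\Lambda_1\sim\chi c_j^*$. This proves (b), and (c) follows from \eqref{eq:limits} and \eqref{eq:top}.

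\emph{Part (d).} Here $\bar x_2\ne0$, so (R1) follows from (a) and Lemma~\ref{lem:generic}. Since $\bar u^\top\bar x_2=\|\bar x_2\|^q$, part (c) gives $c_d'\asymp L$. Condition (R2) holds because $L'\asymp L^{m+1}/\mu_1\gg L$ and $\mu_d'\asymp L^m$. The first two conditions of (R3) follow from (b) and (c). For the last one, $\rho_2/\mu_j'\to\infty$ when $j<d$, and
\[
\frac{\rho_2}{\mu_d'}\to\beta^m\chi=\frac{\beta^m+\beta^{2q-2}}{1+\beta^{2q-2}}\ne1 . \qedhere
\]
\end{proof}

To iterate infinitely often we need a uniform version of the case $r=1$.

\begin{lemma}\label{lem:uniform}
For every $\eta>0$ there is $N=N(q,d,\Gamma,\eta)$ with the following property. Let $g$ be $\Gamma$-admissible, and let the state $(x_0,H_0)$ satisfy
\begin{equation}\label{eq:eta}
c_1\ge\eta\|x_0\|,\qquad |1-\rho_0/\mu_j|\ge\eta\quad(1\le j\le d).
\end{equation}
Put $\psi=c_2^*/c_1^*$, and suppose that all of the numbers
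\begin{equation}\label{eq:large}
c_j,\qquad \frac{\mu_{j+1}}{\mu_j},\qquad \frac{\rho_0}{\mu_1},\qquad \frac{c_j^*}{c_{j+1}^*},\qquad \frac{\psi^qc_1^*}{\|x_0\|},\qquad \frac{\psi^{q-1}(c_1^*)^m}{\mu_d}
\end{equation}
are at least $N$. Then $\tau_0,\tau_1>0$, and each of the following holds up to a factor of $2$:
\[
\|x_1\|\approx c_1^*,\quad \|x_2\|\approx c_2^*,\quad \mu_d'\approx(c_1^*)^m,\quad c_d'\approx\psi^qc_1^*,\quad
\mu_{j-1}'\approx\mu_j,\quad c_{j-1}'\approx c_j^*\quad(j\ge2).
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which all the numbers \eqref{eq:large} tend to infinity. Pass to a subsequence on which $\phi_1$ and $x_0/\|x_0\|$ converge. We have $L\sim\rho_0\|x_0\|/\mu_1\asymp c_1^*$, so the subsequence is regular of rank one, with $\beta=0$ and $\chi=1$. Lemma~\ref{lem:cycle} gives $\|x_1\|\sim\rho_0c_1/\mu_1\sim c_1^*$ and $\|x_2\|\ll\|x_1\|$. It also gives the other claims with $\sim$ in place of $\approx$, except for those on $\|x_2\|$ and $c_d'$.

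For these two, note that $\|x_2\|\ge c_1'\sim c_2^*\ge\psi^qc_1^*\gg\|x_0\|$. By \eqref{eq:two} and $H_1u_0=s_0$,
\[
g_1^\top x_2=u_0^\top x_0-s_0^\top g_0+g_0^\top x_2=O(L^{q-1}\|x_0\|).
\]
Since $g_2^\top x_2\sim\|x_2\|^q$ and $\|u_1\|\sim\|x_1\|^{q-1}$, Lemma~\ref{lem:cycle}(c) gives
\[
c_d'=(1+o(1))\frac{\|x_2\|^q}{\|x_1\|^{q-1}}+O\Big(\|x_0\|+\frac{\mu_d\|x_2\|}{\rho_1}\Big).
\]
In particular $c_d'=o(\|x_2\|)$, and $\|x_2\|^2=\sum_j(c_j')^2$ implies $\|x_2\|\sim c_2^*$. The first term in the display is then $\sim\psi^qc_1^*$. It dominates the error term because the last two numbers in \eqref{eq:large} tend to infinity. So all the claims hold for large $\nu$, a contradiction.
\end{proof}

\subsection{Iterating the cycles}

\begin{proposition}\label{prop:div}
Let $d\ge5$, and consider a regular sequence of rank $d$ whose limit pair is generic. Put $h=\|H_0\|$, $\Log t=\log(h^{1/m}t)$ and $P_0=\Log L$. There is a constant $K$ such that, for all large $\nu$, we have $\tau_k>0$ for every $k$ and
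\[
(1-\vartheta)\lambda^jP_0-K\le\Log\|x_k\|\le(m+1)^j(P_0+K),\qquad j\ge0,\quad k\in\{2j+1,2j+2\}.
\]
\end{proposition}

\begin{proof}
By (R2), $P_0\to\infty$. Cycle $j$ consists of the two steps from $x_{2j}$ to $x_{2j+2}$. In this proof, $O(1)$ denotes a quantity bounded independently of both $\nu$ and $j$. We will use
\[
\lambda\ge\tfrac52,\qquad \vartheta\le\tfrac2{15},\qquad q\vartheta\le\tfrac8{15}.
\]

\emph{Induction base.} By genericity, Lemma~\ref{lem:cycle} applies to cycles $0,\dots,d-2$, and the state at the start of cycle $d-1$ is regular of rank one. By (R1) and (R3), there is $\eta\in(0,1/4]$ such that this state satisfies \eqref{eq:eta} for large $\nu$. Fix this $\eta$ and the corresponding $N$ of Lemma~\ref{lem:uniform}. Set
\[
P_{-1}=0,\qquad P_j=(m+1)^jP_0\ \text{ and }\ b_j=0\qquad(0\le j\le d-2).
\]
For $j\ge d-1$, define $P_j=\Log c_1^*$ and $b_j=\log(c_1^*/c_2^*)$ from the actual state at the start of cycle $j$. For all $j\ge0$ let $\ell_{j+1}=P_j-b_j$.

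Each cycle creates a new largest eigenvalue of $B$. We give the eigenpair created in cycle $i$ the label $i$ and follow it through the later cycles. At the start of cycle $d-1$, one eigenvalue of order $1/h$ remains, and we label it $-1$. The eigenvalues at the start of cycle $j\ge d-1$ then have labels $j-d,\dots,j-1$, in increasing order.

\emph{Induction hypothesis.} Let $j\ge d-1$. Assume that Lemma~\ref{lem:uniform} applied to each cycle $i$ with $d-1\le i<j$, and that for $0\le i<j$
\begin{equation}\label{eq:IH}
P_i\ge\lambda P_{i-1},\qquad 0\le b_i\le\vartheta P_i,\qquad b_i\ge P_0/2\ \text{ if }i\ge d-1 .
\end{equation}
This holds for $j=d-1$. We show that Lemma~\ref{lem:uniform} applies to cycle $j$ and that \eqref{eq:IH} holds for $i=j$, once $\nu$ exceeds a threshold independent of $j$.

\emph{The state at the start of cycle $j$.} By Lemmas~\ref{lem:cycle} and~\ref{lem:uniform}, for $0\le i<j$,
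\begin{equation}\label{eq:norms}
\Log\|x_{2i+1}\|=P_i+O(1),\qquad \Log\|x_{2i+2}\|=\ell_{i+1}+O(1).
\end{equation}
For $1\le i\le d-2$ this uses that the value of $L$ in cycle $i$ is of order $h\|x_{2i}\|^{m+1}$. By the same lemmas, label $i$ is created with an eigenvalue $\mu$ and a component $c$ satisfying
\[
\log(h\mu)=mP_i+O(1),\qquad \Log c=P_i-qb_i+O(1).
\]
In each later cycle $t$ that it survives, $\mu$ is unchanged and $c$ is multiplied by $|1-\rho_{2t}/\mu|$, both up to bounded factors. A label lives for only $d$ cycles, so these errors do not accumulate as $j$ grows. In particular, at the start of cycle $t\le j$,
\[
\log(\rho_{2t}/\mu)=m(\ell_t-P_i)+O(1).
\]

If $t\ge i+2$, then $\ell_t\ge(1-\vartheta)\lambda P_i\ge\frac{13}{6}P_i$. So $\ell_t-P_i\ge P_0$ and $\rho_{2t}/\mu$ is large. The same conclusion holds for label $-1$ at $t=d-1$. If $t=i+1$, then $\ell_t-P_i=-b_i\le0$ and $|1-\rho_{2t}/\mu|$ is bounded above. It is bounded below by (R3) if $i\le d-2$, and it is at least $1/2$ by \eqref{eq:IH} if $i\ge d-1$.

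This verifies the second part of \eqref{eq:eta} for $j\ge d$. The first part holds for $j\ge d$ because Lemma~\ref{lem:uniform}, applied to cycle $j-1$, gives $c_1\ge\|x_{2j}\|/4$. Furthermore, with
\[
Q_{i,j}=P_i-qb_i+m\sum_{t=i+2}^{j}(\ell_t-P_i),
\]
where an empty sum is zero, each label $i\ge0$ present at the start of cycle $j$ has
\begin{equation}\label{eq:comp}
\Log c=Q_{i,j-1}+O(1),\qquad \Log c^*=Q_{i,j}+O(1).
\end{equation}
For $0\le i\le j-2$, using $\ell_{i+2}=P_{i+1}-b_{i+1}$ and $q-m=2$, we find
\begin{equation}\label{eq:gap}
Q_{i,j}-Q_{i+1,j}=\big(m(j-i-1)-1\big)(P_{i+1}-P_i)-qb_i+2b_{i+1}\ge\big(\tfrac32-\tfrac8{15}\big)P_i\ge0.9P_0 .
\end{equation}

\emph{Growth of $P_j$.} Since $\eta\|x_{2j}\|\le c_1\le\|x_{2j}\|$ and the smallest eigenvalue has label $j-d$,
\begin{equation}\label{eq:P}
P_j=(m+1)(P_{j-1}-b_{j-1})-mP_{j-d}+O(1).
\end{equation}
By \eqref{eq:IH}, $(m+1)b_{j-1}\le0.4P_{j-1}$ and $mP_{j-d}\le m\lambda^{-4}P_{j-1}\le0.064P_{j-1}$. Hence
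\[
P_j\ge(m+0.536)P_{j-1}-O(1)\ge\lambda P_{j-1}.
\]
Equation \eqref{eq:P}, together with the base case, also gives
\begin{equation}\label{eq:Pup}
P_i\le(m+1)P_{i-1}+O(1)\qquad(1\le i\le j).
\end{equation}

\emph{Size of $b_j$.} If $j=d-1$, summing a geometric series gives $Q_{0,d-1}=\big((m+1)^{d-1}-m(d-1)\big)P_0$. By \eqref{eq:comp} and \eqref{eq:P},
\[
b_{d-1}=m(d-1)P_0+O(1),\qquad P_{d-1}=(m+1)^{d-1}P_0+O(1).
\]
Since $m(d-1)/(m+1)^{d-2}\le8/27<0.4$, we get $P_0/2\le b_{d-1}\le\vartheta P_{d-1}$.

If $j\ge d$, put $i=j-d$. Then $b_j=Q_{i,j}-Q_{i+1,j}+O(1)\ge P_0/2$ by \eqref{eq:gap}. For the upper bound, \eqref{eq:Pup} gives $P_{i+1}-P_i\le\frac m{m+1}P_{i+1}+O(1)$, and we have $P_{i+1}\le\lambda^{1-d}P_j$. The identity in \eqref{eq:gap} therefore yields
\[
(m+1)b_j\le\big(m^2(d-1)-m+0.8\big)\lambda^{1-d}P_j+O(1).
\]
The coefficient of $P_j$ decreases in $d$ for $d\ge5$. At $d=5$ it is at most
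\[
\frac{4m^2-1}{\lambda^4}=\frac{4(\lambda-1)}{\lambda^3}\le0.384<0.4 .
\]
So $b_j\le\vartheta P_j$, and \eqref{eq:IH} holds for $i=j$.

\emph{The numbers \eqref{eq:large} are at least $N$.} For every label $i\ge0$ we have $Q_{i,j-1}\ge P_i-qb_i\ge P_0$, because $b_0=0$ and $\frac7{15}\lambda\ge1$. By \eqref{eq:comp}, its component is at least a constant times the initial value of $L$, which tends to infinity. The component with label $-1$ is of order $\|x_{2d-2}\|$. The logarithms of the ratios of consecutive eigenvalues are $m(P_{i+1}-P_i)+O(1)\ge P_0-O(1)$, and $\rho_{2j}/\mu_1$ was shown above to be large. The ratios of consecutive $c^*$ are large by \eqref{eq:gap} and $b_j\ge P_0/2$. Up to $O(1)$, the logarithms of the last two numbers are
\[
P_j-qb_j-\ell_j\ge\big(\tfrac7{15}-\tfrac25\big)P_j=\tfrac1{15}P_j,\qquad
m(P_j-P_{j-1})-(m+1)b_j\ge\big(\tfrac65-\tfrac25\big)P_j .
\]
All these lower bounds tend to infinity with $\nu$, uniformly in $j$. So Lemma~\ref{lem:uniform} applies to cycle $j$, which completes the induction.

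\emph{Final conclusion.} The lower bound follows from \eqref{eq:IH} and \eqref{eq:norms}. The upper bound follows from \eqref{eq:norms} by iterating \eqref{eq:Pup}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $S=(A^\top A)^{1/2}$, $x=S\theta$ and $g(x)=q^{-1}S^{-1}\nabla f(S^{-1}x)$. By Assumption~\ref{ass:f}, $g$ is $\Gamma$-admissible for some $\Gamma$. By invariance, the points $x_k=S\theta_k$ are the iterates for $g$ with initial matrix $qSH_0S$. Define
\[
\mathcal G=\{(H,\omega):\ (SHS,S\omega)\text{ is generic}\}.
\]
Openness and the first claim of (a) follow from Lemma~\ref{lem:generic}. By that lemma and Fubini's theorem, for almost every $S^2$ the pair $(S^2,w)$ is generic for almost every $w$. This gives the second claim.

If (b) failed, there would be counterexamples with $R\to\infty$ and with $(H_0,\omega)$ converging to a point of $\mathcal K$. Along them, the eigenvalues of the initial matrix are of order one and $L\asymp R^{m+1}$. The sequence is thus regular of rank $d$ with a generic limit, and $P_0=(m+1)\log R+O(1)$. Let $j+1=\lceil k/2\rceil$. Since $(1-\vartheta)(m+1)=\lambda+0.1$, Proposition~\ref{prop:div} gives $\tau_k>0$ and
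\[
\lambda^j\big((\lambda+0.1)\log R-O(1)\big)\le\log\|\theta_k\|\le(m+1)^j\big((m+1)\log R+O(1)\big),
\]
uniformly in $k$. For large $R$ this implies \eqref{eq:main}, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

By invariance we may take $f(x)=\|x\|^q/q$ and $x_0=(1,0,\dots,0)$. Then $\nabla^2f(x_0)=\mathrm{diag}(q-1,1,\dots,1)$.

\emph{Part (a).} The iterates stay on the first axis and follow the secant method. Until they reach zero, the signed ratios $r_k=x_{k+1}/x_k$ satisfy
\[
r_0=1-\frac t{q-1}<1,\qquad r_{k+1}=\frac{1-|r_k|^m}{1-r_k|r_k|^m}.
\]
This map sends $(-\infty,-1)$ into $(-1,0)$, sends $-1$ to $0$, and sends $(-1,1)\setminus\{0\}$ into $(0,1)$. So either some iterate is zero, or $r_k\in(0,1)$ for all $k\ge2$. In the second case, for $k\ge2$,
\[
r_kr_{k+1}=1-\frac{1-r_k}{1-r_k^{m+1}}\le\frac m{m+1},
\]
which gives linear convergence.

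\emph{Part (b).} It suffices to treat $d=2$, since we can extend $H_0$ by an identity block. Identify $\R^2$ with $\mathbb C$. We seek an orbit $x_k=z^k$, $k\in\mathbb Z$, with $z$ non-real. Write $|z|=\alpha$, $\operatorname{Re}z=c$ and $\gamma=\alpha^m$, so that $g_k=(\gamma z)^k$. Define real-linear maps $H_k$ by $H_kg_k=-s_k$ and $H_ku_{k-1}=s_{k-1}$. Then $H_k=\gamma^{-k}U^kH_0U^{-k}$, where $U$ is the rotation by $\arg z$. We impose
\begin{equation}\label{eq:spiral}
2c^2-\big(1+\gamma(\alpha^2-1)\big)c-\alpha^2=0,\qquad \gamma(\gamma-\alpha^2)-1-c(\gamma^2-\gamma-1)=0 .
\end{equation}
Direct computation gives
\[
g_1^\top s_0=\gamma(\alpha^2-c),\qquad u_0^\top s_1=\gamma\alpha^2(c-1)-2c^2+\alpha^2+c,
\]
\[
E_0=1-c,\qquad \tau_0=\gamma\alpha^2-(\gamma+1)c+1,\qquad \det H_0=\gamma|z-1|^2 .
\]
The first equation in \eqref{eq:spiral} says that $u_0^\top H_1g_1=g_1^\top H_1u_0$, so that the $H_k$ are symmetric. If $c<1$, they are then positive definite. The second equation says that $\tau_k=\gamma^2E_k$.

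The BFGS update of $H_k$ is symmetric, maps $u_k$ to $s_k$, and has determinant $(E_k/\tau_k)\det H_k=\det H_{k+1}$. Since $\tau_k\neq0$, these properties determine a $2\times2$ matrix, so the update equals $H_{k+1}$. It remains to solve \eqref{eq:spiral} with $\alpha>1$ and $c\in(-1,0)$.

For $\alpha\ge1$, the quadratic in $c$ is negative at $0$ and positive at $-1$. It therefore has a unique root $c(\alpha)\in(-1,0)$, which is continuous in $\alpha$. Let $D(\alpha)$ be the left side of the second equation at this root. We have $c(1)=-1/2$ and $D(1)=-3/2$. When $\gamma=3$, we have $\alpha^2\le3$ and $|c|=\alpha^2/(2|c|+3\alpha^2-2)>1/3$, so $D>2/3$. Hence $D$ has a zero with $\alpha>1$.

For $q=4$ we have $\gamma=\alpha^2$, and \eqref{eq:spiral} reduces to $\gamma^2-\gamma-1=\sqrt{2\gamma}=-1/c$. Thus $\gamma\approx2.3486$ and, taking $\operatorname{Im}z>0$,
\[
H_0\approx\begin{pmatrix}1.461&-1.461\\-1.461&8.326\end{pmatrix}.
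\]
The eigenvalues of $H_0\nabla^2f(x_0)$ are approximately $3.15$ and $9.56$, and both lie in $[1,10]$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

Let $q=2p$, $Z_i=\Sigma^{-1/2}X_i$ and $x=\Sigma^{1/2}\theta/\|\theta^*\|_\Sigma$. After a rotation, $\theta^*$ corresponds to a fixed unit vector $e$. Up to an additive constant,
\[
\frac{\cL_n(\theta)}{\|\theta^*\|_\Sigma^{2p}}=F_n(x):=M_n(x)-2N_n(x)-2\varepsilon U_n(x),
\]
where
\[
M_n(x)=\frac1n\sum_i(Z_i^\top x)^{2p},\quad N_n(x)=\frac1n\sum_i(Z_i^\top e)^p(Z_i^\top x)^p,\quad U_n(x)=\frac1{\sigma\sqrt n}\sum_i\zeta_i(Z_i^\top x)^p .
\]
Define also
\[
S_n=\frac1n\sum_i(Z_i^\top e)^{2p-2}Z_iZ_i^\top,\qquad W_n=\frac1{\sigma\sqrt n}\sum_i\zeta_i(Z_i^\top e)^{p-2}Z_iZ_i^\top .
\]
Both $N_n$ and $S_n$ are linear functions of the polynomial $M_n$, and $W_n$ is a linear function of $U_n$. At $x_0=te$, differentiation and the choice of $t$ give
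\begin{align}
\nabla F_n(x_0)&=2p\,t^{p-1}\big((t^p-1)S_n-\varepsilon W_n\big)e,\label{eq:grad0}\\
\nabla^2F_n(x_0)&=2p\,t^{p-2}\Big(\big((2p-1)t^p-(p-1)\big)S_n-(p-1)\varepsilon W_n\Big)\notag\\
&=2p(p-1)\,t^{p-2}\,\varepsilon\,(\kappa S_n-W_n).\label{eq:hess0}
\end{align}

\emph{Choice of $\kappa$.} Let $Z\sim\mathcal N(0,I)$, $M(x)=(2p-1)!!\,\|x\|^{2p}$ and $S=\E[(Z^\top e)^{2p-2}ZZ^\top]\succ0$. For the Gaussian design, the central limit theorem shows that the pair of polynomials $(\sqrt n(M_n-M),U_n)$ converges in law. For a moment-matched design, $M_n=M$, and $U_n$ has exactly the limiting Gaussian law. In both cases, let $W$ be the Gaussian limit of $W_n$. For every symmetric $D\ne0$, the variance of $\mathrm{tr}(DW)$ is $\E[(Z^\top e)^{2p-4}(Z^\top DZ)^2]>0$. So $W$ has a density on the symmetric matrices.

Choose $\kappa$ with $\mathbb P(\kappa S-W\succ0)>1-\delta$. By Lemma~\ref{lem:generic}, the event
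\[
\Omega=\big\{\kappa S-W\succ0\ \text{ and }\ \big((\kappa S-W)^{-1},-Se\big)\text{ is generic}\big\}
\]
also has probability greater than $1-\delta$.

\emph{Part (a).} Suppose that no $\varepsilon_0$ and $n_0$ work. Then there is a sequence of instances with $\varepsilon\to0$ and $n\to\infty$ in which the conclusion has probability less than $1-\delta$. The conclusion depends on the data only through $(M_n,U_n)$. By Skorokhod's representation theorem, we may therefore assume that $(\sqrt n(M_n-M),U_n)$ converges almost surely. By Fatou's lemma, it suffices to show that for almost every outcome in $\Omega$ the conclusion holds for all large indices.

Fix an outcome in $\Omega$ at which the convergence holds, and let $a=2p\,(2p-1)!!$. There is a finite $\Gamma_0$, the same along the whole sequence, such that
\[
\big\|a^{-1}\nabla F_n(x)-\|x\|^mx\big\|\le\Gamma_0\big(n^{-1/2}\|x\|^{m+1}+\|x\|^{p-1}\big).
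\]
Define $g(x)=a^{-1}\nabla F_n(x)$ for $\|x\|\le\sqrt n$, and $g(x)=\|x\|^mx$ otherwise. Since $p-1\le m$, this map is $2\Gamma_0$-admissible.

Run BFGS for $g$ from $x_0=te$ with initial matrix $a\nabla^2F_n(x_0)^{-1}$. By \eqref{eq:grad0} and \eqref{eq:hess0}, this matrix is eventually positive definite, its eigenvalues are of order $1/\varepsilon$, and $g_0$ converges to a positive multiple of $-Se$. The sequence is thus regular of rank $d$ with a generic limit, and $h\asymp L\asymp1/\varepsilon$. Hence $P_0=\frac{m+1}m\log(1/\varepsilon)+O(1)$. For large indices, Proposition~\ref{prop:div} gives, for all $j\ge0$ and $k\in\{2j+1,2j+2\}$,
\[
\log\|x_k\|\ge\frac{(m+0.6)\lambda^j-1}{m}\log\frac1\varepsilon-O(\lambda^j)\ge\lambda^j\Big(0.8\log\frac1\varepsilon-O(1)\Big)\ge\lambda^{j+1}\ge\lambda^{k/2}.
\]
This is \eqref{eq:sample} for the run of $g$.

Let $T$ be the first index with $\|x_T\|>\sqrt n$. The points $x_0,\dots,x_T$ are computed from values of $g$ inside the ball of radius $\sqrt n$, so they are also the iterates for $F_n$. If $T\ge2$, then $\lambda^{(T-1)/2}\le\log n$. Since $2/\log\lambda<3$, we get $T\le1+3\log\log n$. So the conclusion holds for all large indices, as required.

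\emph{Part (b).} Now $M_n=M$, and the law of $F_n$ depends only on $\varepsilon$. The map $g=a^{-1}\nabla F_n$ is admissible on all of $\R^d$, so no truncation is needed. The same argument, along a sequence with $\varepsilon\to0$, gives \eqref{eq:sample} for every $k\ge1$. \qed

\end{document}
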